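# Calibrated Probabilistic Forecasts Beyond the $1/\sqrt T$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A data stream may be adversarial, but many streams change only occasionally. Marx, Kuleshov and Ermon showed that any bounded, consistent and continuous calibration payoff can be driven to zero at rate $1/\sqrt T$ on every sequence. Forecasting the true distribution of the data gives the same rate. We show that, for every such payoff, one deterministic forecaster keeps this worst-case rate and has miscalibration $o(1/\sqrt T)$ almost surely on every stationary process. For finite-dimensional Lipschitz payoffs, it also achieves $\tilde O(\min\{T^{-1/2},K^{1/3}T^{-2/3}\})$ against an adaptive adversary who shifts the distribution fewer than $K$ times. It knows neither $K$, $T$ nor the distributions. We prove that this rate is optimal up to logarithmic factors, and we determine the optimal rate for every Hölder exponent.

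## 1 Introduction

Forecasts are used in environments that their designers do not control. A demand forecaster may see months of stable behavior, followed by an abrupt change caused by reactions to its own forecasts. Its uncertainty estimates should stay valid through such changes, and they should benefit from the stable periods in between.

Marx, Kuleshov and Ermon (2025) meet the first requirement in great generality. They encode a notion of calibration as a payoff in a Hilbert space, with outcomes in any compact metric space. Under three conditions on the payoff, their main theorem gives a deterministic forecaster whose average payoff satisfies $\|\bar\pi_T\|^2\le B/T$ on every sequence, where $B$ bounds the squared norm of the payoff.

There are two reasons to suspect that this rate is final. Some sequences force it, even against randomized forecasters (Ji and Gu, 2026). And on random data, a forecaster who announces the true conditional distribution has error of the same order, from sampling noise alone. We therefore ask: *can a forecaster who knows nothing about the data beat this rate, and how often must the data change to prevent it?*

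Our forecaster perturbs its forecasts slightly, so that each block of rounds cancels the sampling noise of the previous block. Qiao and Zheng (2024) and Haghtalab et al. (2024) used such cancellation for independent binary outcomes with a known law. We carry it out for general payoffs, with features, when the law is unknown and may change.

Our contributions are:

1. Under the same three conditions, we keep the worst-case rate and obtain miscalibration $o(T^{-1/2})$ almost surely on every stationary process. No mixing assumption is needed.
2. For finite-dimensional $\alpha$-Hölder payoffs, we obtain $\tilde O\big((\sqrt K/T)^{(1+\alpha)/(2+\alpha)}\big)$ under fewer than $K$ adaptively chosen shifts. For Lipschitz payoffs and i.i.d. data, this is $\tilde O(T^{-2/3})$.
3. We prove a matching lower bound. Up to logarithms, it takes $T^{\alpha/(1+\alpha)}$ shifts to force the rate $T^{-1/2}$.

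## 2 Problem Setting

In round $t$, Forecaster sees features $x_t\in\mathcal X$, announces a distribution $p_t\in\Delta(\mathcal Y)$, and then sees the outcome $y_t\in\mathcal Y$. The space $\mathcal Y$ is compact and metric, scaled to have diameter at most one. The 1-Wasserstein distance $d_W$ makes $\Delta(\mathcal Y)$ compact and metrizes weak convergence.

**Distribution Shifts.** Before round $t$, Nature chooses a law $P_t$ on $\mathcal X\times\mathcal Y$, using the whole history and any private randomness. Then $(x_t,y_t)$ is drawn from $P_t$. The number of regimes up to time $T$ is
$$K_T=1+\#\{2\le t\le T:P_t\ne P_{t-1}\}.$$
This description does not restrict Nature, who can anticipate a deterministic forecast. An arbitrary sequence corresponds to point masses $P_t$, while i.i.d. data have $K_T=1$.

**Stationary Data.** The process $(x_t,y_t)_{t\ge1}$ is stationary if its law is invariant under the time shift. Its dependence on the past may decay arbitrarily slowly, or not at all.

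**Measurability.** To make probabilities meaningful, we take $\mathcal X$ standard Borel, payoff spaces separable and payoffs Borel. Our strategies are universally measurable. The letter $C$ denotes absolute constants, which may change between lines.

## 3 The Forecasting Game

A payoff is a map $\pi(x,p,y)$ into a real Hilbert space $\mathcal H$. We write
$$S_T=\sum_{t=1}^T\pi(x_t,p_t,y_t),\qquad \bar\pi_T=\frac{S_T}{T},\qquad \pi(x,p,\nu)=\int\pi(x,p,y)\,\nu(dy).$$
Following Marx et al. (2025), we call $\|\bar\pi_T\|$ the *miscalibration*.

**Examples.** Many calibration measures have the form $\pi(x,p,y)=c(x,p)\otimes(\mathbb E_{y'\sim p}w(y')-w(y))$. Binary calibration with smoothed bins takes $w(y)=y$ and lets $c$ list the bin weights. Moment matching lets $w$ list powers of $y$. Dependence of $c$ on $x$ gives calibration within groups.

**The Truthful Benchmark.** On a stationary process, let $\mu_t$ be the conditional law of $y_t$ given $x_t$ and the infinite past. For the payoffs considered below, forecasting $\mu_t$ produces martingale differences. Hence
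$$T\,\mathbb E\|\bar\pi_T\|^2=\mathbb E\|\pi(x_1,\mu_1,y_1)\|^2\quad\text{for every }T.$$
Announcing the truth therefore does not give the rates we seek.

## 4 Winning the Forecasting Game Faster

This section states the results. Section 5 describes the forecasters, and Appendix A contains the remaining proofs.

### 4.1 An Adaptive Guarantee for Online Calibration

The first three conditions are those of Marx et al. (2025). The fourth is needed only for explicit rates.

**Condition 1 (Boundedness).** $0<B:=\sup_{x,p,y}\|\pi(x,p,y)\|^2<\infty$.

**Condition 2 (Consistency).** $\pi(x,p,p)=0$ for all $x,p$.

**Condition 3 (Continuity).** The map $p\mapsto\pi(x,p,y)$ is continuous for all $x,y$.

**Condition 4 (Hölder continuity).** $\mathcal H=\mathbb R^m$, and for some $L\ge1$ and $\alpha\in(0,1]$,
$$\|\pi(x,p,y)-\pi(x,p',y)\|\le\sqrt B\,L\,d_W(p,p')^\alpha\quad\text{for all }x,p,p',y.$$

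The examples of Section 3 satisfy Condition 4 with $\alpha=1$ when $c$ and $w$ are bounded and finite-dimensional, $w$ is Lipschitz, and $c$ is uniformly Lipschitz in $p$. No continuity in $x$ is required.

Let $\sigma^2=\sup_{x,p}\mathbb E_{y\sim p}\|\pi(x,p,y)\|^2\le B$. Under Condition 4, fix $\delta\in(0,1)$ and put
$$\gamma=\frac{1+\alpha}{2+\alpha},\qquad \ell_T=\log\frac{6LT}{\delta},\qquad R_T=(LT)^{1-\gamma}\Big(\frac{m\,\ell_T^3\sqrt{K_T}}{\alpha}\Big)^{\gamma}.$$

The main theorem rests on three propositions, stated with the normalization $B=1$. The first handles stationary data.

**Proposition 4.1.** *Under Conditions 1–3, there is a deterministic forecaster such that $\|S_T\|=o(\sqrt T)$ almost surely on every stationary process.*

The second handles distribution shifts.

**Proposition 4.2.** *Under Conditions 1–4, there is a deterministic forecaster such that, against every Nature, with probability at least $1-\delta$,*
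$$\max_{t\le T}\|S_t\|\le C\,(R_T+R_T^3/T)\quad\text{for all }T.$$

The third combines two forecasters and restores the worst-case guarantee.

**Proposition 4.3.** *Assume Conditions 1–3 and let $\eta\in(0,1]$. Let $F^1_t,F^2_t$ be the cumulative payoffs that two deterministic forecasters would receive on the observed data. There is a deterministic forecaster such that, on every sequence and for all $T$,*
$$\|S_T\|^2\le(\sigma^2+\eta)T\qquad\text{and}\qquad\|S_T\|\le\frac C\eta\Big(1+\min_{i=1,2}\max_{t\le T}\|F^i_t\|\Big).$$

**Theorem 4.4.** *Assume Conditions 1–3, and fix $\eta\in(0,1]$ and $\delta\in(0,1)$. One deterministic forecaster has all of the following properties.*

*(a) On every sequence and for all $T$, $\ \|\bar\pi_T\|^2\le(\sigma^2+\eta B)/T$.*

*(b) On every stationary process, $\ T\|\bar\pi_T\|^2\to0$ almost surely and in expectation.*

*(c) If Condition 4 holds, then against every Nature, with probability at least $1-\delta$, for all $T$,*
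$$\|\bar\pi_T\|\le\frac{C\sqrt B\,L^{1-\gamma}}{\eta}\Big(\frac{m\,\ell_T^3}{\alpha}\cdot\frac{\sqrt{K_T}}{T}\Big)^{\gamma}.$$

*Proof.* Rescale so that $B=1$. Apply Proposition 4.3 to the forecasters of Propositions 4.1 and 4.2, using the first one twice if Condition 4 fails. This gives (a) and the almost sure part of (b). Bounded convergence gives the rest of (b).

Part (c) asserts $\|S_T\|\le CR_T/\eta$. When $R_T\le\sqrt T$, this follows from Proposition 4.2 and $R_T\ge1$. When $R_T>\sqrt T$, it follows from (a). ∎

Whenever $\sigma^2<B$, taking $\eta\le1-\sigma^2/B$ preserves the original bound $B/T$, including its constant. For instance, the examples of Section 3 have $\sigma^2\le B/2$ when $\|c(x,p)\|$ does not depend on $p$. If $\sigma^2=B$, the constant grows by the arbitrarily small factor $1+\eta$.

### 4.2 Matching Lower Bounds

The exponents of both $K$ and $T$ in part (c) are optimal.

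**Theorem 4.5.** *For every $\alpha\in(0,1]$, there is a payoff for binary outcomes that satisfies Conditions 1–4 with $m=2$, $B\le5$ and $L=5$, and has the following property. For all $T\ge1$ and $K\ge2$, some Nature with $K_T\le K$ forces*
$$\mathbb E\|\bar\pi_T\|\ge10^{-3}\min\big\{T^{-1/2},(\sqrt K/T)^\gamma\big\}$$
*on every forecaster, even a randomized one that knows $T$, $K$ and Nature's strategy. Moreover, under one fixed i.i.d. law, every forecaster has $\mathbb E\max_{t\le T}\|S_t\|\ge10^{-3}\,T^{1-\gamma}$ for all $T$.*

The last statement covers $K=1$ for guarantees that, like (c), hold at all times. Parts (a) and (b) also leave little room.

**Proposition 4.6.** *For some payoff satisfying Conditions 1–3, Nature can force $\|\bar\pi_T\|^2\ge\sigma^2/T$ on every deterministic forecaster. For another such payoff and any sequence $a_T\to0$, there is an i.i.d. law under which every forecaster has $T\,\mathbb E\|\bar\pi_T\|^2\ge a_T$ infinitely often.*

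## 5 Algorithms

Throughout this section $B=1$. Both constructions compute a *base forecast* $q_t$ and announce a small perturbation of it. Outcomes drawn from $q_t$ would give the perturbed forecast a bias that we can choose. The base forecast is selected so that the actual outcomes produce nearly the same bias.

### 5.1 Passing Many Tests

We use the following standard form of the half-space oracle (Levin, 1976; Vovk, 2006; Marx et al., 2025).

**Lemma 5.1.** *Let $f(q,y)$ be bounded, Borel and continuous in $q$, with $\int f(q,y)\,q(dy)\le0$ for all $q$. Then some $q$ satisfies $f(q,y)\le0$ for all $y$. If $f$ is jointly Borel in an additional standard Borel parameter, $q$ can be chosen universally measurably in that parameter.*

A *test* is a sequence of functions $\tau_t(q,y)\in[-\frac12,\frac12]$, each continuous in $q$ and of mean zero under $y\sim q$. The function $\tau_t$ may depend on the history and on $x_t$. The *wealth* of the test is $w_t=\prod_{s\le t}(1+\tau_s(q_s,y_s))$. Since $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, the realized values satisfy
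$$\sum_{s\le t}\tau_s\le\log w_t+\sum_{s\le t}\tau_s^2.\tag{1}$$
Given $I$ tests, applying Lemma 5.1 to $\sum_iw_{i,t-1}\tau_{i,t}$ keeps their total wealth at most $I$. We then say that the base forecasts *defend against* the tests.

### 5.2 Steering on Stationary Data

We define countably many candidate strategies and select among them by their observed errors. The candidates use three ingredients.

* **Steering distributions.** Fix a countable set $\mathcal M$ of maps from $\mathcal X$ to finitely supported distributions, such that every $\pi(x,p,\nu)$ lies in the closure of $\{\pi(x,p,\nu'(x)):\nu'\in\mathcal M\}$. Appendix A.2 constructs this set.
* **Simple rules.** Let $\omega_t=(x_t,x_{t-1},y_{t-1},x_{t-2},y_{t-2},\dots)$, padded arbitrarily before time 1. Fix a countable generating algebra of cylinder sets for such sequences. A *simple rule* is a function of $\omega_t$ that takes finitely many values in a given countable set, each on a set in this algebra. There are countably many simple rules, and each has finite memory.
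* **A Hilbert metric.** Let $\psi(y)=(2^{-i}\psi_i(y))_{i\ge1}\in\ell_2$, with $(\psi_i)$ dense in the unit ball of $C(\mathcal Y)$. Put $\psi(p)=\int\psi\,dp$. Then $\|\psi\|\le1$, and $d(p,q)=\|\psi(p)-\psi(q)\|$ metrizes weak convergence.

A *candidate* is specified by:

* a rational $\epsilon\in(0,1)$ and a power of two $A$;
* an orthonormal system $e_1,\dots,e_r$ from a fixed countable dense set of such systems, with $\Pi$ the projection onto its span and $\Pi^\perp=\mathrm{Id}-\Pi$;
* a finite set $\mathcal V\ni0$ of targets from a fixed countable dense subset of $\mathcal H$;
* for each $v\in\mathcal V$, a simple rule with values in $\mathcal M$, whose value evaluated at $x_t$ is denoted $\nu^v_t$;
* a simple rule $\rho_t$ with values in a fixed countable dense subset of $\Delta(\mathcal Y)$.

Epoch $N=2^n$ consists of rounds $N+1,\dots,2N$. A candidate starts afresh in each epoch, and announces a fixed distribution if $N<A^2$.

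**Algorithm 1 (one epoch of a candidate).** Split the epoch into $A$ blocks of length $k=N/A$. Set $b=\epsilon A/\sqrt N$ and $v_1=0$.

1. In round $t$ of block $j$, let $\nu_t=\nu_t^{v_j}$. For a base forecast $q$, define
$$p=\frac{q+b\nu_t}{1+b},\qquad\xi_t(q,y)=\pi(x_t,p,y)+b\,\pi(x_t,p,\nu_t).$$
2. Maintain the $I=2rA+1$ tests
$$\pm\frac{\langle e_i,\xi_t\rangle\,\mathbf 1\{t\in\text{block }j'\}}{4\sqrt k}\quad(i\le r,\ j'\le A),\qquad\frac{\langle\psi(\rho_t)-\psi(q),\,\psi(y)-\psi(q)\rangle}{8\sqrt N}.$$
3. Let $Z_t$ be the sum of the realized $\Pi^\perp\xi_s$ over the epoch up to round $t$. Obtain $q_t$ by applying Lemma 5.1 to
$$\frac1I\sum_iw_{i,t-1}\tau_{i,t}+\frac{2\langle Z_{t-1},\xi_t\rangle}{\epsilon^2N},$$
and announce the corresponding mixture $p_t$.
4. After block $j$, let $\Xi_j$ be the sum of $\xi_t$ over the block. Let $v_{j+1}$ be a target nearest to $\Pi\Xi_j/(kb)$.

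The function $\xi_t$ is continuous in $q$ and has norm at most 2. Its mean under $q$ is $(1+b)\pi(x_t,p,p)=0$. So these are tests, and Lemma 5.1 applies.

**Selecting a Candidate.** The *epoch error* of a strategy is the largest norm of its cumulative payoff counted from the start of the epoch. List the candidates so that each appears infinitely often. For each level $j\ge1$, keep a pointer into this list.

In epoch $N=2^n$, simulate the candidates of levels $1,\dots,n$, and begin by following level $n$. Move from level $j>1$ to level $j-1$ when the payoff accumulated since level $j$ took over exceeds $2^{1-j}\sqrt N$ in norm. After the epoch, advance the pointer of each level $j\le n$ whose simulated epoch error exceeded $2^{-j}\sqrt N$. The first two forecasts of the game are arbitrary. This is the forecaster of Proposition 4.1.

### 5.3 Record and Replay

With arbitrary features, the conditional law of the outcome cannot be learned at any uniform rate. For explicit rates, we instead record the base forecasting rules of one block and reuse them in every later block.

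Assume Condition 4. For a feature $x$ and $\|\theta\|\le1$, define the *tilt*
$$q^\theta(dy)=\big(1+\langle\theta,\pi(x,q,y)\rangle\big)\,q(dy),$$
which is a probability measure by consistency. For $\|u\|\le1$, put $f_{u,\theta}(x,q,y)=\langle u,\pi(x,q^\theta,y)\rangle$.

A *run* takes a direction $g$ with $\|g\|\le1$, a length $n$ and a scale $\epsilon>0$. Its rounds are numbered from 1, and it stops after round $n$. Set
$$\Lambda=6m\ell_n/\alpha,\qquad\Gamma=\Lambda\ell_n,\qquad k=\lceil\Gamma/\epsilon^2\rceil.$$
Let $\mathcal U$ and $\mathcal T$ be nets of the unit ball with radii $1/(2n)$ and $(2Ln)^{-1/\alpha}$. The volumetric bound allows $|\mathcal U||\mathcal T|\le(6Ln)^{2m/\alpha}$.

The tests in round $i$ are built from $f=f_{u,\theta}(x_i,q,y)$. Here $u\in\mathcal U$, and $\theta$ is either a fixed point of $\mathcal T$ or the tilt $\theta_i$ defined below. With $\bar f=\int f\,dq$ and $v=\int f^2\,dq$, the tests are
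$$(f^2-v)/2\qquad\text{and}\qquad\pm(f-\bar f)/j,\quad j=4,\dots,8n.\tag{2}$$

**Algorithm 2 (one run).** Set $\Sigma_0=0$.

1. *Record.* For $i=1,\dots,k$, set
$$\theta_i=g\,\Big(1+\frac{g^\top\Sigma_{i-1}g}{3600\Lambda}\Big)^{-1/2}.$$
Let $Q_i$ map each possible value of $x_i$ to the base forecast that defends against (2). Put $q_i=Q_i(x_i)$ and announce $q_i^{\theta_i}$. Store $Q_i$, and set
$$M_i=\int\pi(x_i,q_i,y)\pi(x_i,q_i,y)^\top q_i(dy),\qquad\Sigma_i=\Sigma_{i-1}+M_i.$$
2. *Replay.* Put $\Sigma=\Sigma_k$ and $\theta^{(1)}=0$, and split the remaining rounds into blocks of length $k$. In round $i$ of replay block $j$, on seeing the feature $x$, announce $Q_i(x)^{\theta^{(j)}}$.
3. *Correct.* After replay block $j$, with total payoff $Y^{(j)}$, let $\theta^{(j+1)}$ be the least-norm minimizer of $\|Y^{(j)}+\Sigma\theta^{(j)}-\Sigma\theta\|$ over
$$\Theta=\{\theta:\|\theta\|\le1,\ \theta^\top\Sigma\theta\le400\Lambda\}.$$

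**Lemma 5.2.** *There is an absolute constant $C_0\ge1$ with the following property. On i.i.d. data, with probability at least $1-\delta/(2n^2)$, the cumulative payoff $Z_s$ of a run satisfies, for all $s\le n$,*
$$\langle g,Z_s\rangle\le r(s),\qquad\|Z_s\|\le\frac{C_0\Gamma}{\epsilon}+r(s),\qquad\text{where }r(s)=C_0L\epsilon^{1+\alpha}\Big(s+\frac\Gamma{\epsilon^2}\Big).\tag{3}$$

The first inequality is an approximate form of Blackwell's half-space condition for a whole run. It makes the terms $\Gamma/\epsilon$ of different runs add in squares, which is why the rate involves $\sqrt K$.

**Restarting.** If run $j$ starts in round $t_j$, give it the parameters
$$n=t_j,\qquad g=\frac{S_{t_j-1}}{\|S_{t_j-1}\|},\qquad\epsilon_j=\Big(\frac{\Gamma_j\sqrt j}{Lt_j}\Big)^{1-\gamma}.$$
Here $0/0=0$, and $\Gamma_j$ is the value of $\Gamma$ for $n=t_j$. Start the next run when this one finishes, or as soon as it violates (3). This is the forecaster of Proposition 4.2.

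## 6 Related Work

Adversarial calibration goes back to Foster and Vohra (1998), and Kakade and Foster (2008) gave deterministic forecasts for continuous tests. Defensive forecasting treats compact outcome spaces through lemmas of Levin and Takemura (see Vovk, 2006). The variance bound behind Theorem 4.4(a) and the orthogonal adversary in Proposition 4.6 follow Vovk (2007). Farina and Perdomo (2026a,b) give efficient algorithms for broad classes of tests at the rate $T^{-1/2}$. We improve the rate and do not address efficiency.

The closest work is that of Qiao and Zheng (2024) and Haghtalab et al. (2024). By canceling earlier errors, they obtain polylogarithmic cumulative smooth calibration error at a known horizon, for independent bits with known means. Our forecaster knows neither the law nor the horizon, and it covers dependent data and general payoffs. Qiao and Zheng also prove a cumulative lower bound of order $T^{1/3}$ by early stopping. Ji and Gu (2026) raise it to $\sqrt T$ with an adversary who reacts to the cumulative residual in every round. Theorem 4.5 uses both ideas, and interpolates between these rates by limiting the number of reactions.

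Huang et al. (2026) and Liu et al. (2026) adapt to the number of stationary regimes, obtaining $\tilde O(\sqrt{K/T})$ for the expected calibration error of scalar forecasts. That measure is discontinuous, so the results are not directly comparable, and their rates stop at $T^{-1/2}$. Mannor and Perchet (2013) obtain fast approachability from the geometry of the game, whereas our gains come from the data.

Several of our tools are standard. Countable families of finite-memory rules come from universal prediction (Algoet, 1992). The recording tilt uses an AdaGrad step size (Duchi et al., 2011). Falling back on a worst-case strategy is common in best-of-both-worlds learning (Bubeck and Slivkins, 2012).

## 7 Conclusion

For every bounded, consistent and continuous payoff, one forecaster beats the rate $T^{-1/2}$ on all stationary processes and retains it on all sequences. For finite-dimensional Hölder payoffs, the optimal rate with $K$ regimes is $\min\{T^{-1/2},(\sqrt K/T)^\gamma\}$, up to logarithms.

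**Limitations.** The constructions are not efficient. They call an oracle that is computationally hard in general (Hazan and Kakade, 2012), and Algorithm 2 uses exponentially many tests in $m$. We do not show that the dependence on $m$, $L$ or the logarithms is optimal. Finally, having less miscalibration than the true distribution does not make a forecast more accurate than it.

## Appendix A. Proofs

We use three facts about standard Borel spaces (Kechris, 1995).

* Projections of Borel sets are universally measurable.
* A Borel subset of a product has a universally measurable selector on its projection (Jankov–von Neumann).
* A map with nonempty closed values in a Polish space has a measurable selector if, for every open set, the set of arguments whose value meets it is measurable (Kuratowski–Ryll-Nardzewski).

### A.1 Proof of Lemma 5.1

Fan's (1972) inequality concerns a function $G(q,q')$ on a nonempty compact convex subset of a Hausdorff topological vector space. If $G$ is lower semicontinuous in $q$, concave in $q'$ and nonpositive on the diagonal, then some $q$ has $G(q,q')\le0$ for all $q'$. Apply it to $G(q,q')=\int f(q,y)\,q'(dy)$, which is continuous in $q$ by dominated convergence. Taking point masses for $q'$ shows that the closed set of solutions is nonempty.

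By compactness, the solution set misses a nonempty closed set $F$ exactly when there are finitely many $y_i$ with $\min_{q\in F}\max_if(q,y_i)>0$. The minimum equals the infimum over a countable dense subset of $F$. So the parameters for which this happens form a countable union of projections of Borel sets. Every open set is a countable union of closed sets, and the Kuratowski–Ryll-Nardzewski theorem gives the selector. ∎

### A.2 Proof of Proposition 4.1

**Step 0: the set $\mathcal M$.** The map $(x,y)\mapsto\pi(x,\cdot,y)$ is Borel into the separable Banach space $C(\Delta(\mathcal Y),\mathcal H)$. Let $(U_j)$ be a countable base of this space. By the Jankov–von Neumann theorem, there are universally measurable $z_j:\mathcal X\to\mathcal Y$ such that $\pi(x,\cdot,z_j(x))\in U_j$ whenever some outcome achieves this.

For all $x$ and $p$, the vectors $\pi(x,p,z_j(x))$ are then dense in $\{\pi(x,p,y):y\in\mathcal Y\}$. Each $\pi(x,p,\nu)$ lies in their closed convex hull. We let $\mathcal M$ consist of the finite rational mixtures of the point masses at the $z_j(x)$.

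**Step 1: what the tests guarantee.** Fix a candidate and an epoch with $N\ge A^2$. All sums below run within this epoch. The function passed to Lemma 5.1 is the one-round increment of
$$\frac1I\sum_iw_{i,t}+\frac{\|Z_t\|^2-\sum_{s\le t}\|\Pi^\perp\xi_s\|^2}{\epsilon^2N}.$$
This quantity starts at 1 and never increases. Hence $w_{i,t}\le5I/\epsilon^2$, and
$$\|Z_t\|^2\le\epsilon^2N+\sum_{s\le t}\|\Pi^\perp\xi_s\|^2.\tag{4}$$
The squares of each test sum to at most $1/4$. By (1), its partial sums are at most $G:=1+\log(5I/\epsilon^2)$. Therefore, for every initial segment $E$ of a block,
$$\Big\|\Pi\sum_{t\in E}\xi_t\Big\|\le4G\sqrt{rk},\tag{5}$$
and over the whole epoch,
$$\sum_t\langle\psi(\rho_t)-\psi(q_t),\,\psi(y_t)-\psi(q_t)\rangle\le8G\sqrt N.\tag{6}$$

**Step 2: choosing a good candidate.** By ergodic decomposition, it suffices to treat an ergodic process. Extend it to all integer times. Fix a rational $\epsilon\in(0,1)$. We exhibit a candidate whose epoch error is almost surely at most $15\epsilon\sqrt N$ for all large $N$.

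Let $\mu_t$ be the law of $y_t$ given $\omega_t$, and let $\zeta_t=\pi(x_t,\mu_t,y_t)$. The operator $\Sigma=\mathbb E[\zeta_0\otimes\zeta_0]$ has trace at most one. Choose finitely many eigenvectors, say $r\ge0$, with eigenvalues at least some $\lambda\in(0,1]$, so that the projection $\Pi_*$ onto their span satisfies $\mathbb E\|\Pi_*^\perp\zeta_0\|^2\le\epsilon^2$.

Since $G$ grows at most logarithmically in $A$, we can choose $A$ with $4G\sqrt{r/A}\le\lambda\epsilon$. Put $\beta=\min\{\epsilon,1/A\}$. Then
$$kb=\epsilon\sqrt N,\qquad4G\sqrt{rk}\le\lambda kb,\qquad\beta Nb\le\epsilon\sqrt N.\tag{7}$$
Choose $e_1,\dots,e_r$ with $\|\Pi-\Pi_*\|\le\beta$. Let $\mathcal B$ be the ball of radius $\lambda$ in the range of $\Pi_*$. Choose $\mathcal V$ within Hausdorff distance $\beta$ of $\mathcal B$.

Every point of $\mathcal B$ equals $\Sigma\theta$ for some $\|\theta\|\le1$. By consistency, $\nu=(1+\langle\theta,\pi(x_0,\mu_0,\cdot)\rangle)\mu_0$ is a probability measure and $\mathbb E\,\pi(x_0,\mu_0,\nu)=\Sigma\theta$. Take the first element of $\mathcal M$ that approximates $\pi(x_0,\mu_0,\nu)$ within $\beta/2$. This choice is a countably valued measurable function of $\omega_0$, so it agrees with a simple rule with probability at least $1-\beta/4$. We can thus choose the steering rules so that
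$$\|\mathbb E\,\pi(x_0,\mu_0,\nu_0^v)-v\|\le2\beta\qquad(v\in\mathcal V).\tag{8}$$

Finally, let $\Delta_t(p,p')$ be the maximum of $\|\pi(x_t,p,z)-\pi(x_t,p',z)\|$ over $z\in\{y_t\}\cup\{\nu_t^v:v\in\mathcal V\}$. By uniform continuity and dominated convergence, there is $\kappa>0$ such that
$$O_t=\sup_{d(p,p')<\kappa}\Delta_t(p,p')$$
has mean at most $\beta^2/3$. Choose the simple rule $\rho$ with $\mathbb E\,d(\rho_0,\mu_0)^2\le\beta^2\kappa^2/6$. The candidate is now specified.

**Step 3: the forecasts are close to the truth on average.** We have
$$2\langle\psi(\rho_t)-\psi(q_t),\,\psi(\mu_t)-\psi(q_t)\rangle\ge d(q_t,\mu_t)^2-d(\rho_t,\mu_t)^2.$$
Replacing $\psi(y_t)$ by $\psi(\mu_t)$ in (6) changes the sum by a sum of bounded martingale differences, which is $o(N)$ almost surely. Also $d(p_t,q_t)\le2b\to0$. The ergodic theorem therefore gives
$$\limsup_N\frac1N\sum_td(p_t,\mu_t)^2\le\frac{\beta^2\kappa^2}6.$$
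Since $\Delta_t(p_t,\mu_t)\le O_t+2d(p_t,\mu_t)^2/\kappa^2$, almost surely for all large $N$,
$$\sum_t\Delta_t(p_t,\mu_t)\le\beta^2N.\tag{9}$$

**Step 4: cancellation.** The following bounds hold almost surely for all large $N$. First,
$$\|\Pi^\perp\xi_t\|\le\|\Pi_*^\perp\zeta_t\|+\beta+\Delta_t(p_t,\mu_t)+b.$$
By (9) and $\Delta_t\le2$, the root mean square of the right side over the epoch is at most $\epsilon+\beta+\sqrt2\beta+o(1)\le4\epsilon$. So (4) gives $\|Z_t\|\le5\epsilon\sqrt N$.

Second, (5) and (7) show that $\Pi\Xi_j/(kb)$ has norm at most $\lambda$. It lies within $\beta$ of $\mathcal B$, and hence within $2\beta$ of $v_{j+1}$. Thus
$$\sum_j\|\Pi\Xi_j-kb\,v_{j+1}\|\le2\beta Nb\le2\epsilon\sqrt N.$$

Third, let $D_j$ be the sum of $b\,\pi(x_t,p_t,\nu_t)$ over block $j$. Each block is a fixed fraction of the epoch. By the ergodic theorem and (8), the average of $\pi(x_t,\mu_t,\nu_t^v)$ over each block is within $3\beta$ of $v$, for all $v\in\mathcal V$ at once. With (9), this gives
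$$\sum_j\|D_j-kb\,v_j\|\le4\beta Nb\le4\epsilon\sqrt N.$$

The payoff in round $t$ is $\xi_t-b\,\pi(x_t,p_t,\nu_t)$. Since $v_1=0$, the cumulative payoff at a round $t$ of block $j$ equals
$$Z_t+\sum_{i<j}(\Pi\Xi_i-kb\,v_{i+1})+\sum_{i<j}(kb\,v_i-D_i)+kb\,v_j,$$
plus the sum of $\Pi\xi_s-b\,\pi(x_s,p_s,\nu_s)$ over the current block so far. That last sum has norm at most $2kb$ by (5) and (7), and $\|v_j\|\le2$. The epoch error is therefore at most $(5+2+4+2+2)\epsilon\sqrt N=15\epsilon\sqrt N$.

**Step 5: selection.** Fix a level $j$. By Step 4, some candidate almost surely has epoch error at most $2^{-j}\sqrt N$ in all late epochs. It appears infinitely often in the list, so the pointer of level $j$ moves only finitely often.

Once the pointer has stopped, its candidate has epoch error at most $2^{-j}\sqrt N$. Its payoff over any interval in an epoch then has norm at most $2^{1-j}\sqrt N$, so the forecaster never descends below level $j$. In epoch $N=2^n$, the forecaster's own epoch error is at most
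$$\sum_{i=j}^n\big(2^{1-i}\sqrt N+1\big)\le2^{2-j}\sqrt N+n.$$
As $j$ is arbitrary, the epoch errors are $o(\sqrt N)$. Summing over the dyadic epochs gives $\|S_T\|=o(\sqrt T)$. ∎

### A.3 Proof of Lemma 5.2

**Step 1: the functions in (2) are tests.** Only continuity needs an argument. Fix $x$, $q$ and $a\in(0,1)$, and let $p_y=(1-a)q+a\delta_y$. Consistency gives
$$\pi(x,p_y,y)=-\frac{1-a}{a}\,\pi(x,p_y,q),$$
and the right side is continuous in $y$. The left side is within $La^\alpha$ of $\pi(x,q,y)$. Letting $a\to0$ shows that $\pi(x,q,\cdot)$ is a uniform limit of continuous functions. By Condition 4, $\pi$ is then jointly continuous in $(q,y)$. It follows that $q^\theta$, $f$, $\bar f$ and $v$ are continuous in $q$.

If $\epsilon>1$, then (3) follows from $\|Z_s\|\le s$. From now on assume $\epsilon\le1$, so that $\Gamma\le k\le2\Gamma/\epsilon^2$.

**Step 2: every block resembles the recorded one.** Note that $\Lambda\ge10$ and
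$$e^\Lambda\ge(6Ln)^{2m/\alpha}(6n/\delta)^4.$$
There are at most $32n(6Ln)^{2m/\alpha}\le e^\Lambda$ tests. Fix one of the function sequences used in (2). Let $f_i,\bar f_i,v_i$ be its values in recording round $i$, and put $V_s=\sum_{i\le s}v_i$. All sums in this step run over $i\le s$.

Apply (1) to the first test, using $(f_i^2-v_i)^2\le f_i^2+v_i$. Then apply it to the others, using $(f_i-\bar f_i)^2\le2(f_i^2+v_i)$. We obtain
$$\sum f_i^2\le3V_s+4\Lambda,\qquad\Big|\sum(f_i-\bar f_i)\Big|\le j\Lambda+\frac{8(V_s+\Lambda)}j.\tag{10}$$

Now fix a replay block with data $(x_i',y_i')$, and fix $(u,\theta)\in\mathcal U\times\mathcal T$. Put $f_i'=f_{u,\theta}(x_i',Q_i(x_i'),y_i')$. Reveal round $i$ of the recording block and round $i$ of this block together. The rule $Q_i$ depends only on earlier recording rounds. So $f_i$ and $f_i'$ are conditionally i.i.d. given the earlier pairs.

For conditionally symmetric variables $X_i$, the process $\exp\sum(X_i-X_i^2/2)$ is a supermartingale, because $\cosh z\le e^{z^2/2}$ (de la Peña, 1999). By Ville's inequality, the probability that it ever exceeds $e^\Lambda$ is at most $e^{-\Lambda}$. Apply this to $X_i=f_i'^2-f_i^2$ and to $X_i=\pm(f_i'-f_i)/j$ for $4\le j\le8n$. Over all blocks and net points, the failure probability is at most
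$$16n^2(6Ln)^{2m/\alpha}e^{-\Lambda}\le\frac{\delta}{2n^2}.$$
Assume from now on that no failure occurs. The first choice of $X_i$ gives $\sum f_i'^2\le3\sum f_i^2+2\Lambda$. The second choice and (10) then give
$$\Big|\sum(f_i'-f_i)\Big|\le j\Lambda+\frac1j\sum(f_i^2+f_i'^2)\le j\Lambda+\frac{18(V_s+\Lambda)}j.$$
Take $j=\lceil4\sqrt{1+V_s/\Lambda}\rceil\le8n$. Both $|\sum(f_i-\bar f_i)|$ and $|\sum(f_i'-\bar f_i)|$ are at most $17\sqrt{\Lambda(V_s+\Lambda)}$.

Since $d_W(q^\theta,q^{\theta'})\le\|\theta-\theta'\|$, rounding $(u,\theta)$ to the nets changes $f_{u,\theta}$ by at most $1/n$. It therefore changes these sums and $V_s$ by at most 2.

Consider now any block, recording or replay. Let $Y_s$ be the sum of its first $s$ payoffs, and let $\vartheta_i$ be the tilt it uses in its $i$th round. We have shown that, for all $\|u\|\le1$,
$$\Big|\langle u,Y_s\rangle-\sum\bar f_i\Big|\le20\sqrt{\Lambda(V_s+\Lambda)},\tag{11}$$
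where $\bar f_i$ and $v_i$ are computed from $f_{u,\vartheta_i}$ at the recorded pair $(x_i,q_i)$. The replay bound is uniform in $\theta$, so it covers the data-dependent tilts.

**Step 3: the effect of a tilt.** Put $d_i=\vartheta_i^\top M_i\vartheta_i$. Then
$$d_W(q_i^{\vartheta_i},q_i)\le\int|\langle\vartheta_i,\pi(x_i,q_i,y)\rangle|\,q_i(dy)\le\sqrt{d_i},$$
so tilting changes the payoff by at most $Ld_i^{\alpha/2}$ for every outcome. Consistency at $q_i^{\vartheta_i}$ says that
$$\pi(x_i,q_i^{\vartheta_i},q_i)=-\int\pi(x_i,q_i^{\vartheta_i},y)\,\langle\vartheta_i,\pi(x_i,q_i,y)\rangle\,q_i(dy).$$
Consequently,
$$|\bar f_i+u^\top M_i\vartheta_i|\le Ld_i^{(1+\alpha)/2},\qquad\sqrt{V_s}\le\sqrt{u^\top\Sigma_su}+L\Big(\sum_{i\le s}d_i^\alpha\Big)^{1/2}.\tag{12}$$

In a replay block, $\sum d_i\le400\Lambda$ by the definition of $\Theta$. In the recording block, put $G_i=g^\top\Sigma_ig$. Using $z\le2\log(1+z)$ on $[0,1]$,
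$$\sum d_i=3600\Lambda\sum\frac{G_i-G_{i-1}}{3600\Lambda+G_{i-1}}\le7200\Lambda\log(1+n)\le7200\,\Gamma.$$
Let $D=Lk^{(1-\alpha)/2}\Gamma^{(1+\alpha)/2}$, so that $D\ge\Lambda$. By concavity, both $L\sum d_i^{(1+\alpha)/2}$ and $L(\Lambda\sum d_i^\alpha)^{1/2}$ are at most $CD$. So (11) and (12) give, in every block and for all $\|u\|\le1$,
$$\Big|\Big\langle u,\,Y_s+\sum_{i\le s}M_i\vartheta_i\Big\rangle\Big|\le20\sqrt{\Lambda\,u^\top\Sigma_su}+CD.\tag{13}$$

**Step 4: the recording block builds a margin in direction $g$.** Since $G_i$ is nondecreasing,
$$g^\top\sum_{i\le s}M_i\theta_i\ge\frac{60\sqrt\Lambda\,G_s}{\sqrt{3600\Lambda+G_s}}\ge60\sqrt{\Lambda G_s}-3600\Lambda.$$
By Cauchy–Schwarz, $\|\sum_{i\le s}M_i\theta_i\|\le(k\sum d_i)^{1/2}$. Hence (13) gives, in the recording block,
$$\langle g,Y_s\rangle\le-40\sqrt{\Lambda G_s}+CD,\qquad\|Y_s\|\le C\sqrt{k\Gamma}+CD.\tag{14}$$

**Step 5: replay errors cancel.** For a completed replay block, put $W_j=Y^{(j)}+\Sigma\theta^{(j)}$. On unit vectors, the right side of (13) is the support function of an ellipsoid plus a ball. Therefore
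$$W_j=\Sigma^{1/2}z+e,\qquad\|z\|\le20\sqrt\Lambda,\qquad\|e\|\le CD.$$
Let $z_+$ be the component of $z$ in the eigenspaces of $\Sigma$ with eigenvalue at least $400\Lambda$. Then $\theta=\Sigma^{-1/2}z_+$ lies in $\Theta$, and $\|\Sigma^{1/2}z-\Sigma\theta\|\le400\Lambda$. The minimizer $\theta^{(j+1)}$ thus satisfies $\|W_j-\Sigma\theta^{(j+1)}\|\le CD$.

After $s$ rounds of replay block $j$, the total payoff of all replay rounds is
$$\sum_{i<j}\big(W_i-\Sigma\theta^{(i+1)}\big)+(\Sigma-\Sigma_s)\theta^{(j)}+\big(Y_s+\Sigma_s\theta^{(j)}\big).$$
Since $0\preceq\Sigma-\Sigma_s\preceq\Sigma$ and $\theta^{(j)}\in\Theta$, we have $u^\top(\Sigma-\Sigma_s)\theta^{(j)}\le20\sqrt{\Lambda\,u^\top\Sigma u}$. By (13), the inner product of the replay total with any $\|u\|\le1$ is at most
$$40\sqrt{\Lambda\,u^\top\Sigma u}+CjD.$$
For $u=g$, the margin in (14) cancels the first term.

If round $s$ of the run lies in replay block $j$, then $j\le s/k$. For all $s\le n$, we therefore have
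$$\langle g,Z_s\rangle\le C(s+k)D/k,\qquad\|Z_s\|\le C\sqrt{k\Gamma}+C(s+k)D/k.$$
Finally, $D/k\le L\epsilon^{1+\alpha}$ and $k\le2\Gamma/\epsilon^2$, which proves (3). ∎

### A.4 Proof of Proposition 4.2

**Counting runs.** Suppose a run starts in round $t$, and condition on the history and on $P_t$. From the next shift onward, replace the data by fresh draws from $P_t$. Nature chooses each law before drawing from it, so the modified data are i.i.d. By Lemma 5.2, the probability that the run violates (3) before the next shift is at most $\delta/(2t^2)$.

Summing over $t$, with probability at least $1-\delta$ every violating run contains a shift. Every other finished run doubles the starting time. So the number $J$ of runs begun by time $T$ satisfies
$$J\le K_T+\log_2T\le3K_T\ell_T.$$

**Adding their errors.** Let $s_j$ be the length of run $j$ up to time $T$, and put
$$h_j=C_0\Gamma_j/\epsilon_j,\qquad r_j=1+C_0L\epsilon_j^{1+\alpha}\big(s_j+\Gamma_j/\epsilon_j^2\big).$$
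A run stops at its first violation, and one payoff has norm at most one. So the cumulative payoff $Z$ of run $j$ always satisfies $\langle g,Z\rangle\le r_j$ and $\|Z\|\le h_j+r_j$. With $S=S_{t_j-1}$,
$$\|S+Z\|^2\le\|S\|^2+2r_j\|S\|+2r_j^2+2h_j^2\le(\|S\|+2r_j)^2+2h_j^2.$$
Induction gives
$$\max_{t\le T}\|S_t\|\le2\sum_{j\le J}r_j+\Big(2\sum_{j\le J}h_j^2\Big)^{1/2}.\tag{15}$$

Let $\Gamma=6m\ell_T^2/\alpha$ and $R=(LT)^{1-\gamma}(\Gamma\sqrt J)^\gamma$. Then $\Gamma_j\le\Gamma$ and $R\le CR_T$. Recall that $\frac12<\gamma\le\frac23$, and note that every round $t$ of run $j$ has $t<2t_j$. Substituting $\epsilon_j$,
$$\sum_jh_j^2\le C_0^2\,\Gamma^{2\gamma}(LT)^{2-2\gamma}\sum_{j\le J}j^{\gamma-1}\le CR^2,$$
$$\sum_jL\epsilon_j^{1+\alpha}s_j\le L^{1-\gamma}(\Gamma\sqrt J)^\gamma\sum_{t\le T}(t/2)^{-\gamma}\le CR,$$
$$\sum_jL\Gamma_j\epsilon_j^{\alpha-1}\le L\,\Gamma^{3\gamma-1}(LT)^{2-3\gamma}\sum_{j\le J}j^{3\gamma/2-1}\le CR^3/T.$$
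Also $J\le T$ gives $R^3/T\ge J^{3\gamma/2}T^{2-3\gamma}\ge J$. Inserting these four bounds into (15) proves the proposition. ∎

### A.5 Proof of Proposition 4.3

**Combining.** Let $M=1+\min_i\max_{t\le T}\|F^i_t\|$. In round $t$, assign forecaster $i$ the level
$$j_i=\Big\lceil\log_2\big(1+\max_{s<t}\|F^i_s\|\big)\Big\rceil,$$
and follow the one with the lexicographically smaller pair $(j_i,i)$. The smaller pair never decreases with time. So each pair $(j,i)$ is used on a single interval, whose total payoff has norm at most $2^{j+1}$. Up to time $T$, only levels with $2^j\le2M$ occur. The combined forecaster thus has cumulative payoffs $F_t$ with
$$M':=1+\max_{t\le T}\|F_t\|\le17M.$$

**Safeguarding.** Put $V=\sigma^2+\eta$ and $V'=\sigma^2+\eta/2$. Simulate the combined forecaster throughout. Outside safe phases, follow it in round $t$ if $\|S_{t-1}\|+1\le\sqrt{Vt}$. Otherwise, declare rounds $t,\dots,2t-1$ a *safe phase*. In each safe round $s$, apply Lemma 5.1 to
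$$2\langle S_{s-1},\pi(x_s,q,y)\rangle+\|\pi(x_s,q,y)\|^2-\sigma^2$$
and announce the result. This gives $\|S_s\|^2\le\|S_{s-1}\|^2+\sigma^2$. By induction, $\|S_t\|^2\le Vt$ for all $t$.

At the end $e=2t-1$ of a safe phase, $\|S_e\|^2\le V(t-1)+\sigma^2t\le V'e$. Now suppose a safe phase starts in round $t\le T$, and the previous one ended in round $e$, with $e=0$ if there was none. Then
$$\sqrt{Vt}<\|S_e\|+\|F_{t-1}-F_e\|+1\le\sqrt{V't}+2M'.$$
Since $V\le2$, we have $\sqrt V-\sqrt{V'}\ge\eta/6$, and so $\sqrt t\le12M'/\eta$. Every safe round $s\le T$ therefore has $\|S_s\|\le\sqrt{2s}\le24M'/\eta$. The rounds after the last safe round add at most $2M'$. Hence $\|S_T\|\le26M'/\eta$. ∎

### A.6 Proof of Theorem 4.5

Identify a forecast with the probability $p$ of the outcome 1. Let $\varphi(u)=\operatorname{sgn}(u)|u|^\alpha$. For features $x=(x^0,x^1)\in\{0,1\}\times[-1,1]$, define
$$\pi(x,p,y)=x^0\,(y-p)\,\big(1,\ x^1+\varphi(p-\tfrac12)\big).$$
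This payoff is consistent and has $1\le B\le5$. Since $|\varphi(u)-\varphi(u')|\le2|u-u'|^\alpha$, Condition 4 holds with $L=5$.

Write $S_t=(a_t,b_t)$ and $u_t=p_t-\frac12$. Put
$$J=K-1,\qquad R=\min\{\sqrt T,\ T^{1-\gamma}J^{\gamma/2}\},\qquad h=(T/R)^{1/(1+\alpha)}.$$
Then $1\le R\le h\sqrt J$.

**Nature's strategy.** The outcomes are independent fair coins. Nature plays in phases. A phase that begins when $a=c$ uses the feature $(1,c/R)$, and it ends once $|a_t-c|\ge h$. Let $\tau$ be the first round at which $|a_t|\ge R$, or $J$ phases have ended, or $t=T$. After $\tau$, Nature uses the feature $(0,0)$. Thus $S_T=S_\tau$ and $K_T\le K$.

**Analysis.** Let $Q$ be the sum of the squared increments of $a$ over the phases, including an unfinished last phase. Telescoping $a^2$ over the phases gives
$$b_\tau=\frac{a_\tau^2-Q}{2R}+\sum_{t\le\tau}\varphi(u_t)(y_t-p_t).$$
Given the past and $p_t$, the residual $y_t-p_t$ has mean $-u_t$ and second moment at least $\frac14$. Hence
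$$\mathbb E\Big[\frac{a_\tau^2}{2R}-b_\tau\Big]=\mathbb E\Big[\frac Q{2R}+\sum_{t\le\tau}|u_t|^{1+\alpha}\Big].\tag{16}$$
Expanding $(a_t-c)^2$ round by round, and using $|a_{t-1}-c|<h$ within a phase, we also get
$$\mathbb E\,Q\ge\mathbb E\sum_{t\le\tau}\big(\tfrac14-2h|u_t|\big).\tag{17}$$

Let $\beta=h^{-1-\alpha}/32=R/(32T)$, which is at most $1/(4R)$. For every $u$,
$$|u|^{1+\alpha}+\beta\big(\tfrac14-2h|u|\big)\ge\beta/8.$$
This is immediate if $|u|\le1/(16h)$. Otherwise it follows from $|u|^\alpha\ge h^{-\alpha}/16=2\beta h$.

In (16), use $Q/(2R)\ge Q/(4R)+\beta Q$ and apply (17) to the second term. Since $|a_\tau|\le R+1\le2R$, we obtain
$$3\,\mathbb E\|S_\tau\|\ge\mathbb E\Big[|a_\tau|+\frac{a_\tau^2}{2R}-b_\tau\Big]\ge\mathbb E\Big[|a_\tau|+\frac Q{4R}+\frac{\beta\tau}8\Big].$$
At time $\tau$, either $|a_\tau|\ge R$, or $Q\ge Jh^2\ge R^2$, or $\tau=T$. In each case the last bracket is at least $R/256$. So $\mathbb E\|S_\tau\|\ge R/768$, and $J\ge K/2$ gives the first claim.

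For $J=1$, the data up to $\tau$ are fair coins with the constant feature $(1,0)$, and $R=T^{1-\gamma}$. This gives the second claim. ∎

### A.7 Proof of Proposition 4.6

For the first claim, take binary outcomes and $\pi(x,p,y)=(y-p)x$, with $x$ a unit vector in $\mathbb R^2$. Then $\sigma^2=\frac14$. Nature chooses $x_t\perp S_{t-1}$ and an outcome with $|y_t-p_t|\ge\frac12$. This forces $\|S_T\|^2\ge T/4$.

For the second, take $\pi(x,p,y)=(y-p)e_x$, where $(e_x)_{x\in\mathbb N}$ is the standard basis of $\ell_2$. Choose $T_1<T_2<\cdots$ with $a_{T_j}\le2^{-j}/8$. Let the feature law spread mass $2^{-j}$ uniformly over a set of $T_j$ integers, with these sets disjoint. Let the outcomes be independent fair coins.

For $t\le T_j$, with probability at least $2^{-j-1}$ the feature $x_t$ lies in the $j$th set and occurs only once by time $T_j$. In that case, its coordinate contributes $(y_t-p_t)^2$ to $\|S_{T_j}\|^2$. Given all the features, this has expectation at least $\frac14$. Hence $\mathbb E\|S_{T_j}\|^2\ge T_j2^{-j}/8\ge T_ja_{T_j}$. ∎
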